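# Walking Through Many Waypoints Along Almost Two Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Waypoint Routing Problem asks for a walk from $s$ to $t$ that visits $k$ given waypoints of an undirected network and respects its edge capacities. On general graphs, it can be solved in randomized polynomial time for $k\in O(\log n)$ and is NP-hard for $k=n^{\varepsilon}$. We replace the exponential dependence on $k$ by a dependence on a *deficiency* $\delta\le 2k-2$, which can be constant for arbitrarily many waypoints. It is the number of links missing for two disjoint spanning trees on the waypoints, when each edge between waypoints and each component of non-waypoints may supply one link. For polynomially bounded integer costs, our randomized algorithm decides in time $2^{\delta}n^{O(1)}$ whether a route exists, and finds one that exceeds the optimal length by at most the cost of the supplied links.

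In particular, the existence of a spanning closed trail can be decided in randomized polynomial time in every graph that is $O(\log n)$ edges short of two edge-disjoint spanning trees. The classical characterizations cover graphs that are at most two edges short. We also show that feasibility is NP-hard for $\delta\le n^{\varepsilon}$, and that the optimal length is NP-hard to approximate already for $\delta=0$.

## 1 Introduction

What makes it hard to walk through many waypoints? Amiri, Foerster and Schmid [2] introduced the problem of routing a walk through specified vertices of a capacitated network. They gave polynomial-time algorithms for graphs of bounded treewidth and, using randomization, for logarithmically many waypoints. They asked how much further polynomial-time solvability extends.

A third source of tractability has long been known in graph theory. Jaeger [13] observed that a graph with two edge-disjoint spanning trees has a closed trail through *all* of its vertices. The first tree keeps the trail connected, and the second repairs the parities of the degrees. This requires neither small treewidth nor few waypoints.

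The guarantee disappears when a few edges are missing. The graph $K_{2,q}$ is two edges short of two spanning trees, and it has a spanning closed trail exactly if $q$ is even. The pentagonal prism and the Petersen graph are both three edges short, and only the former has one. We show that the *number of missing edges* nevertheless bounds the complexity of the problem, however many waypoints there are.

### 1.1 Model

An instance of the *Waypoint Routing Problem (WRP)* consists of:

1. A connected undirected graph $G=(V,E)$, possibly with parallel edges, of size $n=|V|+|E|$. Each edge has a positive integer capacity $c(e)$ and an integer cost $0\le\omega(e)\le n^{O(1)}$.
2. A source $s$ and a destination $t$, where $s=t$ is allowed.
3. A set $\mathscr W\subseteq V$ of $k\ge2$ waypoints. We count $s$ and $t$ among them.

A *route* is an $s$–$t$ walk that visits all waypoints, in any order, and traverses each edge $e$ at most $c(e)$ times. Its length is the total cost of its traversals, and $\mathrm{OPT}$ is the minimum length of a route.

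**Remark I: Unit Capacities.** If a route traverses an edge at least three times, deleting two of these traversals preserves connectivity and all degree parities [2, 17]. We therefore replace each edge $e$ by $\min\{c(e),2\}$ parallel edges of capacity one. From now on $G$ denotes this graph, and routes are trails.

**Remark II: Backbones and Deficiency.** The edges of $G$ are partitioned into *regions*. A region is either a single edge between two waypoints, or the set of all edges incident to one component of $G-\mathscr W$. A *tunnel* is a path between two distinct waypoints with no waypoint in its interior, so it lies in one region. The *overlay* of a set of tunnels is the multigraph on $\mathscr W$ with one edge for each tunnel.

A *backbone* is a set $B$ of tunnels from pairwise distinct regions whose overlay can be partitioned into two forests. We write $\omega(B)$ for its total cost. The *deficiency* of the instance is

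$$\delta(G,\mathscr W)=2(k-1)-\max\{|B| : B\text{ is a backbone}\}.$$

A maximum backbone can be found in polynomial time (Lemma 7 in the Appendix). For $\mathscr W=V$, the deficiency $\delta(G):=\delta(G,V)$ is the least number of edges whose addition creates two edge-disjoint spanning trees. This is Catlin's parameter $F(G)$ [7].

### 1.2 Our Contributions

1. **Arbitrarily Many Waypoints on General Graphs:** We give a randomized algorithm that decides in time $2^{\delta}n^{O(1)}$ whether a route exists. Given any backbone $B$, it runs in time $2^{2(k-1)-|B|}n^{O(1)}$ and finds a route of length at most $\mathrm{OPT}+\omega(B)$. The empty backbone recovers shortest routes through $O(\log n)$ waypoints, and a backbone of full size is the setting of Jaeger's theorem.

2. **Walks Through All Vertices:** For $\mathscr W=V$, we obtain a randomized polynomial-time test for spanning trails whenever $\delta(G)\in O(\log n)$. This includes all graphs that become 4-edge-connected after adding $O(\log n)$ edges. We are not aware of an earlier polynomial-time algorithm for any fixed $\delta(G)\ge3$. The method also decides the existence of a nowhere-zero 4-flow in randomized time $2^{\delta(G)}n^{O(1)}$.

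3. **Limits:** Feasibility is NP-hard for $\delta\le n^\varepsilon$. Unless P = NP, no polynomial-time algorithm approximates $\mathrm{OPT}$ within a polynomial factor, even for $\delta=0$.

Each region supplies only one tunnel to a backbone, however large it is. If the waypoints are pairwise non-adjacent and $G-\mathscr W$ is connected, then $\delta=2k-3$, and we do not improve on the known bound $2^kn^{O(1)}$.

### 1.3 A Practical Motivation

A service chain typically contains only a few network functions. A monitoring probe, in contrast, may have to pass every switch of a network while using each link only a limited number of times. The number of waypoints is then linear in the size of the network. If the network was built with redundancy, however, it may be only a few links short of two disjoint spanning trees. The running time of our algorithm is exponential only in this shortfall.

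### 1.4 Related Work

For general graphs, Amiri et al. [2] reduce WRP to finding a cycle through specified vertices. They then apply the randomized $2^kn^{O(1)}$ algorithm of Björklund, Husfeldt and Taslaman [5], or the deterministic feasibility algorithm of Kawarabayashi [16]. Schierreich and Suchý [21] improved their treewidth algorithm to single-exponential time, and Blažej et al. [6] gave kernels for parameters that bound the treewidth from above. Recent subexponential algorithms for Hamiltonicity [18] and long paths [1] depend on the number of vertices of the graph or of the path. None of these bounds is polynomial when the treewidth and the number of waypoints are both $n^{\Omega(1)}$.

The case $\mathscr W=V$, $s=t$ is the recognition of *supereulerian* graphs. Jaeger [13] settled $\delta(G)=0$, and Catlin [7] settled $\delta(G)=1$. Catlin, Han and Lai [8] proved that a connected graph with $\delta(G)\le2$ is supereulerian unless it contracts to $K_2$ or to $K_{2,q}$ with $q$ odd. Treating non-terminals as hyperedges in tree packings is due to Frank, Király and Kriesell [11], and Kaiser and Vrána [15] used this view to construct closed trails. These papers give characterizations or sufficient conditions. Our aim is closer to the algorithmic extensions of Dirac's theorem [10] and to Szeider's algorithm for formulas of small deficiency [23].

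Several of our algebraic ingredients are established. Group algebras of $\mathbb Z_2^N$ were brought to path problems by Koutis [19] and Williams [25]. Testing linear independence with variables of square zero underlies determinantal sieving [9]. Cancelling cycles by reversal appears in [5, 24], and our matching gadget follows the classical reductions for disjoint paths between terminals [22, Ch. 73].

Used directly, these tools take time exponential in $k$. The additional steps are an exchange argument (Lemma 3) and an elimination procedure (Lemma 6), which together remove one sieve variable per backbone tunnel. The identity behind Lemma 6 is a characteristic-two analogue of the change-of-variables formula for Berezin integrals [3]. We prove it from scratch.

### 1.5 Paper Organization

Section 2 presents the algorithm, and Section 3 applies it to well-connected networks. Section 4 contains the hardness results, and Section 5 concludes. The computation of backbones is deferred to the Appendix.

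## 2 Walking Through Waypoints on Small Deficiency

**Theorem 1.** *There is a randomized algorithm that, given an instance of WRP and a backbone $B$, runs in time $2^{2(k-1)-|B|}n^{O(1)}$ and either outputs a route or reports failure. If a route exists, then with probability at least $2/3$ it outputs one of length at most $\mathrm{OPT}+\omega(B)$.*

Choosing $B$ by Lemma 7, we obtain:

**Corollary 1.** *Feasibility of WRP can be decided in randomized time $2^{\delta}n^{O(1)}$, which is polynomial for $\delta\in O(\log n)$. If there is a backbone of cost zero with $2(k-1)-O(\log n)$ tunnels, then a shortest route can be found in randomized polynomial time.*

**Overview.** We first show that every region of the backbone can be made to contribute either to connectivity or to the repair of parities (§2.1). We encode such solutions by a product, with one factor per region, in an algebra with $2(k-1)$ generators (§2.2). Because each backbone region contributes, its factor has no constant term. Each such factor lets us eliminate one generator (§2.3). The remaining computation takes place in an algebra of dimension $2^{2(k-1)-|B|}$ (§2.4).

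Throughout, the regions are numbered $1,\dots,m$. Let $I$ be the set of regions that contain a tunnel of $B$, and let $P_i$ be that tunnel for $i\in I$. Fix a partition $B=B_1\cup B_2$ into two sets whose overlays are forests. We identify subsets of $\mathscr W$ with vectors in $\mathbb F_2^{\mathscr W}$ and put $R=\{s\}+\{t\}$.

### 2.1 Configurations

The *port graph* $\Lambda_i$ of region $i$ is a simple graph with two kinds of nodes:

- a *link node* for each edge $e$ of the region;
- a *port* $(e,w)$ for each such edge $e$ and each of its ends $w\in\mathscr W$.

The port $(e,w)$ is adjacent only to $e$. Two link nodes are adjacent if their edges share an end outside $\mathscr W$. We call the edges of $\Lambda_i$ *connections*.

A *strand* is a path $P$ in $\Lambda_i$ between two distinct ports. If these ports belong to the waypoints $u$ and $v$, we call $u,v$ the *ends* of $P$ and put $\partial P=\{u\}+\{v\}$. The cost of $P$ is the total cost of its link nodes. Overlays are defined as for tunnels, with a loop if $u=v$.

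An *option* for region $i$ is a possibly empty set $O$ of node-disjoint strands in $\Lambda_i$. Its *boundary* is $\partial O=\sum_{P\in O}\partial P$.

**Lemma 1.** *A route of length at most $\ell$ exists if and only if there are options $O_1,\dots,O_m$ of total cost at most $\ell$ whose joint overlay is connected and which satisfy $\sum_i\partial O_i=R$. Given the options, the route can be constructed in polynomial time.*

*Proof.* Cut a route at every visit to a waypoint. Discard the closed pieces and shorten the others to paths. This gives edge-disjoint tunnels with a connected overlay whose set of odd-degree vertices is $R$. Edge-disjoint tunnels correspond to node-disjoint strands.

Conversely, consider a strand with ends $u\ne v$ and link nodes $e_1,\dots,e_h$. For $j<h$, let $v_j\notin\mathscr W$ be a common end of $e_j$ and $e_{j+1}$. Consecutive vertices of $u,v_1,\dots,v_{h-1},v$ are equal or joined by an edge of the strand. Hence these edges contain a $u$–$v$ tunnel. Replace each strand by such a tunnel, and discard the strands with equal ends. The resulting overlay has an Euler trail from $s$ to $t$, which expands to a route. ∎

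**Definition 1 (Configuration).** A *configuration* assigns to every region $i$ an option $O_i$ and a set $L_i\subseteq O_i$ of *marked* strands. Its cost is the total cost of the options. A region $i$ is a *switch* if $i\in I$ and $L_i=\emptyset$. The configuration is *good* if:

1. the overlay of the marked strands is a spanning tree of $\mathscr W$;
2. the boundaries $\partial O_i$ of the switches are linearly independent;
3. the vector $R+\sum_{i\text{ not a switch}}\partial O_i$ lies in their span.

The marked strands play the role of Jaeger's first tree. The switches, each of which may be used or left out, play the role of the second.

**Lemma 2.** *From a good configuration of cost $\ell$, a route of length at most $\ell$ can be computed in polynomial time.*

*Proof.* By Condition 3, Gaussian elimination finds a set of switches whose boundaries, together with those of all non-switches, sum to $R$. Replace the options of the other switches by $\emptyset$. No marked strand is removed, so the overlay stays connected, and Lemma 1 applies. ∎

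For the converse we have to keep all of $I$ in use, although a given route may avoid many backbone regions.

**Lemma 3 (Exchange).** *If a route exists, then there is a good configuration of cost at most $\mathrm{OPT}+\omega(B)$.*

*Proof.* Let $O_1^*,\dots,O_m^*$ be the options that Lemma 1 gives for a shortest route. Start with

$$(O_i,L_i)=\begin{cases}(\{P_i\},\{P_i\})& i\in I,\ P_i\in B_1,\\ (\{P_i\},\emptyset)& i\in I,\ P_i\in B_2,\\ (O_i^*,\emptyset)& i\notin I.\end{cases}$$

Call a region *settled* if $O_i=O_i^*$. We maintain three invariants:

- the marked strands form a forest in the overlay;
- Condition 2 holds;
- every unsettled region $i$ lies in $I$ and has $O_i=\{P_i\}$.

They hold initially, because $B_1$ and $B_2$ are forests. We apply the following steps as long as possible.

*Step A: Condition 1 fails.* The overlay of the options $O_i^*$ is connected. So some strand $Q\in O_i^*$ joins two components of the marked forest. If $i$ is settled, add $Q$ to $L_i$. Otherwise put $(O_i,L_i):=(O_i^*,\{Q\})$. The marked strands still form a forest, since $Q$ is the only one added. Region $i$ is now not a switch, and the other switches are unchanged.

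*Step B: Condition 3 fails.* Then some linear map $\lambda:\mathbb F_2^{\mathscr W}\to\mathbb F_2$ vanishes on the boundaries of all switches but not on the vector in Condition 3. Since $R=\sum_i\partial O_i^*$, this gives

$$\sum_{i=1}^m\lambda(\partial O_i+\partial O_i^*)=1 .$$

Choose $i$ with $\lambda(\partial O_i)\ne\lambda(\partial O_i^*)$. This region is unsettled, so $i\in I$ and $O_i=\{P_i\}$. Put $L_i:=\emptyset$, and let $O_i$ be whichever of $\{P_i\}$ and $O_i^*$ has a boundary with $\lambda$-value 1. Region $i$ is now a switch. All other switches have $\lambda$-value 0, so Condition 2 is preserved. No new strand is marked.

The process terminates. A settled region stays settled, and changes only when one more of its strands is marked. A step that changes an unsettled region either settles it, or turns it from a non-switch into a switch with option $\{P_i\}$. The latter happens at most once per region, since the next change settles it.

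The final configuration is good. Each of its options is $O_i^*$ or $\{P_i\}$, which gives the bound on the cost. ∎

### 2.2 The Route Polynomial

Let $K$ be a field of characteristic two. Fix a root $r\in\mathscr W$, put $\mathscr W'=\mathscr W\setminus\{r\}$, and consider the commutative algebra

$$A=K[\alpha_w,\beta_w : w\in\mathscr W']\,/\,(\alpha_w^2,\beta_w^2 : w\in\mathscr W').$$

For $F\in A$, let $\int F$ be the coefficient of the product of all $2(k-1)$ generators.

Put $\alpha_r=\beta_r=0$ and $\gamma_w=1+\beta_w$. For $X\subseteq\mathscr W$, let $\gamma^X=\prod_{w\in X}\gamma_w$. As $\gamma_w^2=1$, we have $\gamma^X\gamma^Y=\gamma^{X+Y}$. For a strand $P$ with ends $u,v$, let $a_P=\alpha_u+\alpha_v$, and for a set $L$ of strands let $a^L=\prod_{P\in L}a_P$.

For every $X\subseteq\mathscr W$ of even size,

$$\int\gamma^{\mathscr W'+R}\,\gamma^Xa^L=\begin{cases}1&\text{if } X=R \text{ and the overlay of } L \text{ is a spanning tree,}\\0&\text{otherwise.}\end{cases}\tag{1}$$

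Indeed, $\gamma^{\mathscr W'+R+X}$ contains the product of all $\beta_w$ exactly if $R+X\subseteq\{r\}$. As $|R+X|$ is even, this means $X=R$. The product of all $\alpha_w$ can occur in $a^L$ only if $|L|=k-1$. Its coefficient is then the permanent of the reduced incidence matrix of the overlay. Modulo two this is the determinant, which is 1 exactly for spanning trees.

Introduce a variable $y_c$ for every connection $c$ and a variable $z_p$ for every port $p$. The *weight* of $y_c$ is the sum of the costs of the link nodes at the ends of $c$. The weight of $z_p$ is zero, and weights of monomials are additive.

**Lemma 4 (Region polynomials).** *For each region $i$ there is a polynomial $F_i$ in the variables of $\Lambda_i$, with coefficients in $A$, such that*

$$F_i=\sum_{O,D}\ \prod_{c\in D}y_c^2\ \prod_{P\in O}\Big(\gamma^{\partial P}\,(z_{p(P)}+z_{q(P)}+a_P)\prod_{c\in P}y_c\Big).\tag{2}$$

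*Here $O$ ranges over the options, $p(P),q(P)$ are the ports of $P$, and $D$ ranges over the matchings of $\Lambda_i$ among the link nodes not used by $O$. A division-free arithmetic circuit for $F_i$, with inputs $\alpha,\beta,y,z$, can be constructed in polynomial time.*

*Proof.* We build a graph whose edges carry labels. It has two vertices $e^0,e^1$ for each link node $e$, one vertex for each port, and a dummy vertex if the number of ports is odd. Its edges are:

- $e^0e^1$ with label 1, for each link node $e$;
- $e^0\tilde e^1$ and $e^1\tilde e^0$ with label $y_c$, for each connection $c$ between link nodes $e,\tilde e$;
- $pe^0$ with label $y_c\gamma_w$ and $pe^1$ with label $y_c\gamma_w(z_p+\alpha_w)$, for each port $p=(e,w)$ with connection $c$;
- a clique with labels 1 on the ports and the dummy.

Let $F_i$ be the sum, over all perfect matchings, of the product of the labels. In characteristic two this is a Pfaffian, and Pfaffians have division-free circuits that can be constructed in polynomial time [20].

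A perfect matching projects to a multiset of connections in which every link node has degree 0 or 2 and every port has degree at most 1. Its components are strands, cycles of length at least three, and doubled connections between link nodes. We fix the projection and sum over its lifts, which are chosen independently for the components.

- A cycle has two lifts with the same label product. They cancel.
- A doubled connection $c$ has one lift, contributing $y_c^2$.
- A strand from port $p$ at $u$ to port $q$ at $v$ has two lifts. In each, one port is matched to a copy with superscript 0 and the other to a copy with superscript 1. Together they contribute $\gamma_u\gamma_v(z_p+\alpha_u+z_q+\alpha_v)\prod_{c\in P}y_c$.

The unused ports and the dummy form a clique of even size. It has an odd number of perfect matchings and so contributes the factor 1. This proves (2). ∎

Expand (2), and call a strand *marked* if its term $a_P$ is chosen. A monomial in $y,z$ then determines all choices. The $y$-variables of exponent one give $O$, those of exponent two give $D$, and the strands without a $z$-variable form the marked set $L$. The coefficient of this monomial is $\gamma^{\partial O}a^L$.

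For the backbone regions, we remove the constant term with respect to $\alpha$ and $\beta$:

$$f_i=F_i+F_i|_{\alpha=\beta=0}\qquad(i\in I).$$

This leaves the coefficients with $L\neq\emptyset$ unchanged and turns those with $L=\emptyset$ into $\gamma^{\partial O}+1$. The *route polynomial* is

$$\Phi(y,z)=\int\gamma^{\mathscr W'+R}\prod_{i\in I}f_i\prod_{i\notin I}F_i .$$

Different regions have disjoint variables. So each monomial of $\prod_iF_i$ *encodes* a configuration together with a matching $D$ in every region. Every configuration is encoded by at least one squarefree monomial, and the weight of such a monomial is twice the cost of the configuration.

**Lemma 5.** *The monomials of $\Phi$ are exactly those that encode a good configuration.*

*Proof.* Fix a monomial, and let $L=\bigcup_iL_i$ be the set of marked strands in its configuration. Its coefficient in $\Phi$ is

$$\int\gamma^{\mathscr W'+R}\,a^L\prod_{i\text{ not a switch}}\gamma^{\partial O_i}\prod_{i\text{ a switch}}(1+\gamma^{\partial O_i}).$$

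Expand the last product and apply (1). The result is zero unless Condition 1 holds. If it holds, the result is the parity of the number of sets $S$ of switches with

$$\sum_{i\in S}\partial O_i=R+\sum_{i\text{ not a switch}}\partial O_i.$$

A linear system over $\mathbb F_2$ has an odd number of solutions exactly if it has a unique one. This is equivalent to Conditions 2 and 3. ∎

### 2.3 Shrinking the Sieve

Evaluating $\Phi$ directly in $A$ takes time $4^kn^{O(1)}$. If the factors $f_i$ were linear in $\alpha,\beta$, we could compute modulo them by Gaussian elimination. They are not linear, and their higher-order terms are needed to test the parities. The next lemma shows that we can still compute modulo them, if we multiply by a Jacobian determinant.

**Lemma 6 (Elimination).** *Let $K$ have characteristic two, let $A=K[x_1,\dots,x_N]/(x_1^2,\dots,x_N^2)$, and let $\int_A$ extract the coefficient of $x_1\cdots x_N$. Let $h,g_1,\dots,g_M\in A$ be given by division-free circuits of total size $\sigma$. Suppose that the $g_i$ have no constant term and that their linear parts are linearly independent. Then $\int_A h\,g_1\cdots g_M$ can be computed with $2^{N-M}(N+\sigma)^{O(1)}$ operations in $K$.*

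*Proof.* We use two consequences of characteristic two. First, every element without constant term has square zero. Substituting such elements for the generators therefore defines an algebra homomorphism. Second, the partial derivatives $\partial_j=\partial/\partial x_j$ preserve the ideal $(x_1^2,\dots,x_N^2)$, so they are derivations of $A$.

Renumber the generators so that the matrix $J=(\partial_jg_i)_{1\le i,j\le M}$ has an invertible constant term $C$. Put $d=N-M$. Let $A_0$ be the subalgebra generated by $x_{M+1},\dots,x_N$, and let $\mathfrak m$ be its ideal of elements without constant term. Note that $\mathfrak m^{d+1}=0$.

**Claim 1.** *There is a unique homomorphism $\pi:A\to A_0$ that fixes $A_0$ and maps every $g_i$ to zero.*

*Proof of Claim 1.* A homomorphism fixing $A_0$ is given by the vector $u=(\pi(x_1),\dots,\pi(x_M))$, whose entries lie in $\mathfrak m$. It maps all $g_i$ to zero exactly if $u$ is a fixed point of

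$$\Theta(u)=u-C^{-1}g(u,x_{M+1},\dots,x_N),\qquad g=(g_1,\dots,g_M).$$

If $u\equiv u'\pmod{\mathfrak m^j}$ with $j\ge1$, then $g(u,\cdot)-g(u',\cdot)\equiv C(u-u')\pmod{\mathfrak m^{j+1}}$. Hence $\Theta(u)\equiv\Theta(u')\pmod{\mathfrak m^{j+1}}$. The $d$-fold iterate of $\Theta$ is therefore constant, and its value $\Theta^d(0)$ is the unique fixed point. ⊣

**Claim 2.** $\displaystyle\int_Ah\,g_1\cdots g_M=\int_{A_0}\pi(h\det J).$

*Proof of Claim 2.* We use induction on $M$, the case $M=0$ being trivial. Reorder the $g_i$ so that $\partial_1g_1$ has a nonzero constant term. In characteristic two, this does not change $\det J$.

Let $A'$ be generated by $x_2,\dots,x_N$, and write $g_1=px_1+q$ with $p,q\in A'$. Then $p$ is invertible and $v=q/p$ has no constant term. Let $\rho:A\to A'$ substitute $v$ for $x_1$, so that $\rho(g_1)=0$.

For $H=H_0+H_1x_1$ with $H_0,H_1\in A'$, the coefficient of $x_1$ in $g_1H$ is $pH_0+qH_1=p\,\rho(H)$. Therefore

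$$\int_Ah\,g_1\cdots g_M=\int_{A'}p\,\rho(h)\,\rho(g_2)\cdots\rho(g_M).\tag{3}$$

For $j\ge2$, the product rule gives

$$\partial_j\rho(H)=\rho(\partial_jH)+\rho(\partial_1H)\,\partial_jv .$$

In the matrix $\rho(J)$, add $\partial_jv$ times the first column to column $j$, for $j=2,\dots,M$. The entry in row $i$ and column $j\ge2$ becomes $\partial_j\rho(g_i)$. Since $\rho(g_1)=0$, the first row becomes $(p,0,\dots,0)$. With $J'=(\partial_j\rho(g_i))_{2\le i,j\le M}$, we conclude that

$$\rho(\det J)=p\det J'.\tag{4}$$

In particular, the constant term of $J'$ is invertible. The elements $\rho(g_2),\dots,\rho(g_M)$ have no constant term, so the induction hypothesis applies to them, with a homomorphism $\pi':A'\to A_0$. By uniqueness in Claim 1, $\pi'\circ\rho=\pi$. By (4), the right side of (3) thus equals

$$\int_{A_0}\pi'\big(p\,\rho(h)\det J'\big)=\int_{A_0}\pi(h\det J).\qquad\dashv$$

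It remains to bound the running time. An element of $A_0$ is a list of $2^d$ coefficients. Multiplication in $A_0$ is subset convolution, which takes $2^d(d+1)^{O(1)}$ operations [4].

We compute $\pi(x_1),\dots,\pi(x_M)$ by $d$ iterations of $\Theta$. Differentiating gate by gate gives circuits for the entries of $J$. Evaluating the circuits over $A_0$ yields $\pi(h)$ and $\pi(J)$, and we compute $\det\pi(J)$ without divisions [20]. Altogether, this takes polynomially many operations in $A_0$. ∎

### 2.4 Putting It All Together

*Proof of Theorem 1.* The graphs in the proof of Lemma 4 have at most $\Delta=5|E|$ vertices in total, and each label has degree at most two in $y,z$. So the degrees of the $F_i$ in $y,z$ sum to at most $\Delta$. Every monomial has weight at most $2\omega(E)$. We take for $K$ a field of characteristic two whose order is a sufficiently large polynomial in $n$.

**A point with independent linear parts.** Define a point $\xi_0$ as follows. Set $y_c=1$ on the connections of the backbone tunnels. For each tunnel of $B_2$, set $z_p=1$ at one of its two ports. Set all other variables to zero.

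At $\xi_0$, only the options $\emptyset$ and $\{P_i\}$ contribute to $F_i$ for $i\in I$. The contribution of $\emptyset$ does not involve $\alpha,\beta$ and cancels in $f_i$. If $P_i$ has ends $u,v$, then:

- for $P_i\in B_1$, we have $f_i(\xi_0)=\gamma_u\gamma_v(\alpha_u+\alpha_v)$, with linear part $\alpha_u+\alpha_v$;
- for $P_i\in B_2$, we have $f_i(\xi_0)=\gamma_u\gamma_v(1+\alpha_u+\alpha_v)+1$, with linear part $\beta_u+\beta_v+\alpha_u+\alpha_v$.

These linear parts are independent. A dependency cannot involve $B_2$, whose $\beta$-parts are independent because $B_2$ is a forest. It then cannot involve the forest $B_1$ either.

**Evaluating $\Phi$ at any point.** Given a point $\xi$, consider the line $\xi(\tau)=\xi_0+\tau(\xi-\xi_0)$. Some $|I|\times|I|$ minor of the matrix of linear parts of the $f_i(\xi(\tau))$ is nonzero at $\tau=0$. It has degree at most $\Delta$ in $\tau$. So among any $2\Delta+1$ values of $\tau$, at least $\Delta+1$ give independent linear parts, and we recognize them by Gaussian elimination.

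For these values we compute $\Phi(\xi(\tau))$ by Lemma 6, with $N=2(k-1)$, $M=|B|$ and $h=\gamma^{\mathscr W'+R}\prod_{i\notin I}F_i$. Interpolation gives the value $\Phi(\xi)$ at $\tau=1$. One evaluation thus takes time $2^{2(k-1)-|B|}n^{O(1)}$.

Let $\Phi_j$ consist of the monomials of $\Phi$ of weight $j$. Multiplying each variable of weight $b$ by $\theta^b$ and interpolating in $\theta$, we can evaluate $\Phi_j$ within the same time bound. By the Schwartz–Zippel lemma, one random evaluation tests whether $\Phi_j$ vanishes identically, with error probability at most $\Delta/|K|$. The same holds after setting some variables to zero. We use polynomially many tests, so all are correct with probability at least $2/3$.

**Obtaining a route.** Find the least $j$ with $\Phi_j\neq0$, and report failure if there is none. If a route exists, then $j$ exists and $j\le2(\mathrm{OPT}+\omega(B))$, by Lemmas 3 and 5.

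Go through the variables once, and permanently set a variable to zero whenever $\Phi_j$ remains nonzero. Let $Y$ be the set of surviving variables. Every surviving monomial contains all variables of $Y$, since a variable that it misses would have been set to zero.

Take a surviving monomial and delete its squared variables. The result encodes the same configuration, so it is a monomial of $\Phi$ by Lemma 5. By the minimality of $j$, its weight is still $j$. It is therefore a surviving squarefree monomial, and must be the product of $Y$.

Hence $Y$ describes a good configuration of cost $j/2$, and Lemma 2 turns it into a route of length at most $\mathrm{OPT}+\omega(B)$. We verify the result before returning it, so an erroneous test never produces an invalid route. ∎

## 3 Walking Through Well-Connected Networks

We now bound the deficiency in terms of edge-connectivity. For a partition $\mathcal P$ of $\mathscr W$, call a region *crossing* if it is incident to waypoints in at least two parts. Let $\mathrm{cr}(\mathcal P)$ be the number of crossing regions. By Lemma 7,

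$$\delta(G,\mathscr W)=\max_{\mathcal P}\big(2(|\mathcal P|-1)-\mathrm{cr}(\mathcal P)\big).\tag{5}$$

**Corollary 2.** *Whether $G$ has a spanning closed trail, or a spanning trail with given ends, can be decided in randomized time $2^{\delta(G)}n^{O(1)}$. If $G$ is 2-edge-connected and has $q_2$ cuts of size two and $q_3$ cuts of size three, then the time is at most $2^{q_2+q_3/2}n^{O(1)}$.*

*Proof.* The first statement is Corollary 1 for $\mathscr W=V$. For the second, partitions with at most two parts contribute at most zero to (5). If $|\mathcal P|\ge3$, distinct parts define distinct cuts. Summing their sizes gives $2\,\mathrm{cr}(\mathcal P)\ge4|\mathcal P|-2q_2-q_3$. Hence $\delta(G)\le q_2+q_3/2$. ∎

In particular, 4-edge-connected graphs have deficiency zero, and deleting an edge increases $\delta(G)$ by at most one.

If the components of non-waypoints have few attachments, then only the poorly connected waypoints enter the exponent.

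**Corollary 3.** *Let $h\ge2$. Suppose that every component of $G-\mathscr W$ is joined to $\mathscr W$ by at most $h$ edges, and that all but $q$ waypoints are pairwise $2h$-edge-connected in $G$. Then feasibility of WRP can be decided in randomized time $4^qn^{O(1)}$.*

*Proof.* Let $b$ parts of $\mathcal P$ contain one of the well-connected waypoints, so that $|\mathcal P|\le b+q$. If $b\le1$, then $\mathcal P$ contributes at most $2q$ to (5).

Otherwise, each of these $b$ parts is left by $2h$ edge-disjoint paths to a waypoint outside it. Each such path contains a tunnel from the part to another part. The first edge of that tunnel gives a port of a crossing region at a waypoint of the part. So crossing regions have at least $2hb$ ports in total. Each region has at most $h$ ports, and thus $\mathrm{cr}(\mathcal P)\ge2b$. It follows that $\delta\le2q$. ∎

Jaeger [14] also deduced from two edge-disjoint spanning trees the existence of a nowhere-zero 4-flow. Lemma 6 extends this result in the same way.

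**Theorem 2.** *Whether $G$ has a nowhere-zero 4-flow can be decided in randomized time $2^{\delta(G)}n^{O(1)}$.*

*Proof.* Let $T$ be the set of odd-degree vertices of $G$. A *$T$-join* is an edge set whose odd-degree vertices are exactly $T$. It is classical that $G$ has a nowhere-zero 4-flow if and only if $E$ is the union of two subgraphs with all degrees even [14]. Taking complements, this means that $G$ has two disjoint $T$-joins $J_1,J_2$.

Let $B=B_1\cup B_2$ be a maximum backbone for $\mathscr W=V$. If $J_1,J_2$ exist, we can repartition $B$ into two forests that each contain a $T$-join. Indeed, suppose that $B_1$ contains none. Then a component of $(V,B_1)$ contains an odd number of vertices of $T$, so some $e\in J_1$ leaves it. Now $B_1\cup\{e\}$ is a forest, and the maximality of $B$ gives $e\in B_2$. Move $e$ to $B_1$, and treat $B_2$ and $J_2$ symmetrically. As $J_1\cap J_2=\emptyset$, no edge moves twice.

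Put $\eta_w=1+\alpha_w$, define $\eta^X$ analogously to $\gamma^X$, and let

$$\Psi=\int\eta^{\mathscr W'+T}\gamma^{\mathscr W'+T}\prod_{e=uv\in B}\big(y_e(1+\eta_u\eta_v)+z_e(1+\gamma_u\gamma_v)\big).$$

For a partition $B=U_1\cup U_2$, the coefficient of $\prod_{e\in U_1}y_e\prod_{e\in U_2}z_e$ is the product of the numbers of $T$-joins in $U_1$ and in $U_2$, modulo two. This follows as in (1). A forest contains at most one $T$-join. Hence $\Psi\ne0$ if and only if two disjoint $T$-joins exist.

The $|B|$ edge factors have no constant term. Their linear parts are $y_e(\alpha_u+\alpha_v)+z_e(\beta_u+\beta_v)$. These are independent when $y$ and $z$ are the indicator vectors of $B_1$ and $B_2$, and hence with high probability at a random point. We evaluate $\Psi$ at such a point by Lemma 6. ∎

## 4 NP-Hardness

Corollary 1 gives polynomial time for logarithmic deficiency, and optimal routes for backbones of cost zero. Simple variations of the hardness proof in [2] show that the deficiency cannot be allowed to grow polynomially, and that the condition on the cost cannot be dropped.

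**Theorem 3.** *Let $\varepsilon>0$ and an integer $b\ge1$ be fixed. The following problems are NP-hard, already for $\mathscr W=V$ and $s=t$:*

1. *deciding whether a route exists, on instances with $\delta\le n^\varepsilon$;*
2. *approximating $\mathrm{OPT}$ within a factor $n^b$, on instances with $\delta=0$;*
3. *deciding whether some route is a simple cycle, on instances with $\delta=0$.*

*Proof.* Let $H$ be a connected cubic graph on $h$ vertices with unit capacities. Its spanning closed trails are its Hamiltonian cycles, whose existence is NP-hard to decide [12].

For the first statement, attach to one vertex a path of $\lceil(2h)^{1/\varepsilon}\rceil$ edges of capacity two. This does not affect feasibility. The doubled path is a backbone, so $\delta\le2(h-1)\le n^\varepsilon$.

For the other two, add a parallel copy of every edge of $H$. Two copies of a spanning tree show that $\delta=0$. Give the original edges cost 1 and the copies cost $hn^b+1$. If $H$ is Hamiltonian, then $\mathrm{OPT}=h$. Otherwise every route uses a copy, and $\mathrm{OPT}>hn^b$. Finally, parallel copies do not affect the existence of a Hamiltonian cycle. ∎

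The third statement separates walks from cycles. When measured by the number of waypoints, both can be found in randomized time $2^kn^{O(1)}$ [2, 5]. Small deficiency makes feasibility tractable for walks, while the cycle problem remains NP-hard.

## 5 Conclusion

We have shown that the existence of a walk through arbitrarily many waypoints can be decided in randomized polynomial time, provided that the regions of the network supply all but $O(\log n)$ links of two spanning trees on the waypoints. Few waypoints and Jaeger's two spanning trees are the extreme cases of this statement.

Three questions remain open. The first is whether the algorithm can be derandomized, even for $\mathscr W=V$ and fixed $\delta$. The second is whether feasibility for an arbitrary waypoint set is fixed-parameter tractable in the deficiency $\delta(G)$ of the whole graph, which would require letting one region supply many tunnels. The third is whether the recent subexponential techniques [1, 18] can give time $2^{o(\delta)}n^{O(1)}$, or at least $2^{o(k)}n^{O(1)}$.

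## References

1. Ajaykrishnan E S, Lokshtanov, D., Saurabh, S., Xue, J.: After ETH: Subexponential parameterized algorithms for undirected paths and cycles. arXiv:2612.13406 (2026)
2. Akhoondian Amiri, S., Foerster, K.-T., Schmid, S.: Walking through waypoints. In: Proc. LATIN (2018). arXiv:1708.09827
3. Berezin, F.A.: Introduction to Superanalysis. Reidel (1987)
4. Björklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: Fourier meets Möbius: Fast subset convolution. In: Proc. STOC (2007)
5. Björklund, A., Husfeldt, T., Taslaman, N.: Shortest cycle through specified elements. In: Proc. SODA (2012)
6. Blažej, V., Choudhary, P., Knop, D., Schierreich, Š., Suchý, O., Valla, T.: On polynomial kernels for traveling salesperson problem and its generalizations. arXiv:2207.01109 (2022)
7. Catlin, P.A.: A reduction method to find spanning Eulerian subgraphs. J. Graph Theory **12**, 29–44 (1988)
8. Catlin, P.A., Han, Z.-Y., Lai, H.-J.: Graphs without spanning closed trails. Discrete Math. **160**, 81–91 (1996)
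9. Eiben, E., Koana, T., Wahlström, M.: Determinantal sieving. In: Proc. SODA (2024)
10. Fomin, F.V., Golovach, P.A., Sagunov, D., Simonov, K.: Algorithmic extensions of Dirac's theorem. In: Proc. SODA (2022)
11. Frank, A., Király, T., Kriesell, M.: On decomposing a hypergraph into $k$ connected sub-hypergraphs. Discrete Appl. Math. **131**, 373–383 (2003)
12. Garey, M.R., Johnson, D.S., Tarjan, R.E.: The planar Hamiltonian circuit problem is NP-complete. SIAM J. Comput. **5**, 704–714 (1976)
13. Jaeger, F.: A note on sub-Eulerian graphs. J. Graph Theory **3**, 91–93 (1979)
14. Jaeger, F.: Flows and generalized coloring theorems in graphs. J. Comb. Theory Ser. B **26**, 205–216 (1979)
15. Kaiser, T., Vrána, P.: Hamilton cycles in 5-connected line graphs. European J. Comb. **33**, 924–947 (2012)
16. Kawarabayashi, K.: An improved algorithm for finding cycles through elements. In: Proc. IPCO (2008)
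17. Klein, P.N.,Marx, D.: A subexponential parameterized algorithm for subset TSP on planar graphs. In: Proc. SODA (2014)
18. Koana, T., Kumabe, S., Nederlof, J.: Subexponential-time algorithms for $k$-set cover and Hamiltonicity via containers. arXiv:2612.05927 (2026)
19. Koutis, I.: Faster algebraic algorithms for path and packing problems. In: Proc. ICALP (2008)
20. Rote, G.: Division-free algorithms for the determinant and the Pfaffian: Algebraic and combinatorial approaches. In: Computational Discrete Mathematics, LNCS 2122, Springer (2001)
21. Schierreich, Š., Suchý, O.: Waypoint routing on bounded treewidth graphs. Inf. Process. Lett. **173** (2022)
22. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
23. Szeider, S.: Minimal unsatisfiable formulas with bounded clause-variable difference are fixed-parameter tractable. J. Comput. Syst. Sci. **69**, 656–674 (2004)
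24. Wahlström, M.: Abusing the Tutte matrix: An algebraic instance compression for the K-set-cycle problem. In: Proc. STACS (2013)
25. Williams, R.: Finding paths of length $k$ in $O^*(2^k)$ time. Inf. Process. Lett. **109**, 315–318 (2009)

## A Deferred Proof from Section 1.1

The following is a standard application of matroid intersection. The formula is in essence that of [11].

**Lemma 7.** *A maximum backbone, and a largest backbone of cost zero, can be computed in polynomial time. Moreover, the deficiency satisfies (5).*

*Proof.* Consider all triples $(i,uv,j)$, where $j\in\{1,2\}$ and $u,v$ are distinct waypoints incident to region $i$. For each such triple, region $i$ contains a $u$–$v$ tunnel.

Define two matroids on the triples. The first allows at most one triple per region. The second requires that, for each $j$, the pairs $uv$ form a forest. Common independent sets describe backbones together with a partition into two forests, so matroid intersection [22, Ch. 41] finds a maximum backbone. For cost zero, keep only the triples for which region $i$ contains a $u$–$v$ tunnel of cost zero.

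For a set $S$ of regions, let $\kappa(S)$ be the number of components of the graph on $\mathscr W$ formed by the pairs of these regions. Their triples have rank $2(k-\kappa(S))$ in the second matroid. By the matroid intersection theorem, the size of a maximum backbone is $\min_S\big(m-|S|+2(k-\kappa(S))\big)$. Hence

$$\delta(G,\mathscr W)=\max_S\big(2(\kappa(S)-1)-(m-|S|)\big).$$

Given $S$, the partition $\mathcal P$ into its components satisfies $\mathrm{cr}(\mathcal P)\le m-|S|$. Given $\mathcal P$, the set $S$ of non-crossing regions satisfies $\kappa(S)\ge|\mathcal P|$. The two maxima are therefore equal, which proves (5). ∎
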